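# An Elliptic Integral Bound for Monotonic Minimax Covariance Estimators of Stein's Form

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S:p\times p$ be a Wishart matrix with unknown parameter $\Sigma$ and $n\ge p\ge2$ degrees of freedom. Stein's estimator of $\Sigma$ is built from the kernel $(1+x)/(1-x)$, where $x$ is a ratio of two sample eigenvalues. Perron's $2\times2$ minimax estimators correspond to kernels below 1. We allow any nonnegative kernel continuous on $[0,1)$, followed by isotonic regression. In every dimension, minimaxity for the entropy loss forces the kernel, asymptotically in $n$ and on average over intervals, below an explicit function $h_*$ given by complete elliptic integrals. For $p=2$ the bound covers all orthogonally and scale equivariant estimators. When $p/n\to0$ it is approached by explicit, exactly minimax estimators. Suppose next that $p/n\to c\in(0,1)$ and that the ratio of the kernel to Stein's has uniformly bounded variation. Then minimax estimators of this form miss the oracle risk by an amount of order at least $p$ at every $\Sigma$ of bounded condition number. The largest fraction of the minimax risk they can save at the identity is asymptotic to $8/\log(1/c)$ as $c\to0$.

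Key words: minimax, monotonic, orthogonally equivariant, isotonic regression, nonlinear shrinkage, elliptic integral.

## 1. Introduction.

This paper asks how close together a minimax estimator of a covariance matrix can bring the sample eigenvalues. We observe $S\sim W_p(\Sigma,n)$ with $n\ge p\ge2$. The loss is $L(\Sigma,\hat\Sigma)=\operatorname{tr}(\Sigma^{-1}\hat\Sigma)-\log\det(\Sigma^{-1}\hat\Sigma)-p$ and the risk is denoted $\mathcal R(\Sigma,\hat\Sigma)$. Writing $S=R\operatorname{diag}(\ell)R^t$ with $R$ orthogonal and $\ell_1>\dots>\ell_p$, our estimators have the form

$$\hat\Sigma(S)=R\operatorname{diag}(\varphi)R^t,\qquad \varphi_i=\ell_i\Psi_i(\ell).\tag{1.1}$$

They are called monotonic if $\varphi_1\ge\dots\ge\varphi_p$. With $b_i=n+p+1-2i$, the minimax risk is

$$\mathcal R^*=\sum_{i=1}^p\{\log b_i-E\log\chi^2_{n-i+1}\}\tag{1.2}$$

(James and Stein 1961).

For $p=2$, Perron (1990) looked for monotonic minimax estimators with $\varphi_1$ near $\varphi_2$, in order to reduce the risk at multiples of the identity. His class $\mathcal D$ is given by

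$$\Psi_1=(n-h)/(n^2-1),\qquad\Psi_2=(n+h)/(n^2-1),\tag{1.3}$$

where $h$ is a function of $\ell_2/\ell_1$ with $|h|<1$. A larger $h$ gives a smaller ratio $\varphi_1/\varphi_2$. In his extension to general $p$ (Perron 1992) the factors $\Psi_i$ likewise stay between $1/b_1$ and $1/b_p$.

A function $h$ of this kind can also be applied to every pair of eigenvalues of a larger matrix. Put $r_i=\frac12\log\ell_i$. For a gap $r>0$ we always write $x=e^{-2r}$ for the corresponding ratio of eigenvalues. A *kernel* is a continuous function $h(r)\ge0$ on $(0,\infty)$ with a finite limit $h(\infty)$, extended to $\mathbb R$ as an odd function. Set

$$a_i=n+\sum_{j\ne i}h(r_i-r_j).\tag{1.4}$$

We take $\varphi_i=\ell_i/a_i$ when these numbers are positive and ordered. Otherwise adjacent eigenvalues are pooled, a block receiving the value $\sum\ell_i/\sum a_i$ as in Stein's algorithm (cf. Lin and Perlman 1985). Precisely, $1/\varphi_1,\dots,1/\varphi_p$ are the successive slopes of the greatest convex minorant of the points

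$$(\ell_1+\dots+\ell_j,\ a_1+\dots+a_j),\qquad j=0,\dots,p.$$

The resulting estimator is denoted $\hat\Sigma^h$ and the class of these estimators is denoted $\mathcal E$.

For $p=2$ and no pooling, $\hat\Sigma^h$ has the same ratio $\varphi_1/\varphi_2$ as (1.3). The kernel $h=0$ gives $S/n$. The kernel $h=1$ gives, before pooling, the minimax estimator $\varphi_i=\ell_i/b_i$ (Dey and Srinivasan 1985). The kernel $\coth r=(1+x)/(1-x)$ gives the estimator of Stein (1977). We write $\theta=h\tanh r$ for the ratio of $h$ to Stein's kernel. When $p/n\to c\in(0,1)$, there are estimators which asymptotically match the best choice of $\varphi$ made with knowledge of $\Sigma$ (Ledoit and Wolf 2018). Ledoit and Wolf (2022) obtained one by smoothing Stein's kernel, although their smoothed kernel is not exactly odd. It is natural to hope that a well chosen kernel combines this optimality with exact minimaxity.

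Our purpose is to find how large the kernel of a minimax estimator can be. The answer is

$$h_*=\frac{2\,\mathbf E(x)}{(1-x)\,\mathbf K(x)}-1,\tag{1.5}$$

where $\mathbf K(x)=\int_0^{\pi/2}(1-x\sin^2t)^{-1/2}dt$ and $\mathbf E(x)=\int_0^{\pi/2}(1-x\sin^2t)^{1/2}dt$. This function is unbounded and lies strictly between Perron's limit 1 and Stein's kernel.

In section 2 we prove that $h_*$ is an upper bound, as $n\to\infty$ and on average over intervals, in every dimension. In section 3 we construct minimax estimators whose kernels tend to $h_*$ when $p/n\to0$. Section 4 treats $p/n\to c\in(0,1)$, assuming that $\theta$ has uniformly bounded variation. There the hope expressed above is shown to fail at every well conditioned $\Sigma$, and the largest saving at the identity is found to first order as $c\to0$. For $p\ge3$ we claim nothing about estimators outside $\mathcal E$.

The closest earlier work on necessary conditions is Sheena (2002), for a class of estimators in dimension two, and Takemura and Sheena (2005), for infinitely dispersed eigenvalues. Our reduction to two dimensions uses the dispersion limit of the latter paper and its blockwise version (Sheena and Takemura 2008). The bound then comes from a comparison with Bayes risks, in the manner of Brown (1971). Minimaxity is proved with Stein's unbiased estimator of the risk. We split it into contributions of pairs and triples of eigenvalues, a device familiar from the many-body problem of Sutherland (1971).

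## 2. Properties of $\mathcal E$.

Throughout, we use the notation

$$\rho(y)=y-1-\log y,\qquad q(r)=\coth r-1=\frac{2x}{1-x},\qquad y_i=\frac{\ell_i}n,\qquad\tau_i=\frac{y_i}{\varphi_i}.$$

Notice that $rq\le1$. If $R_i$ is the $i$th column of $R$ and $z_i=\ell_iR_i^t\Sigma^{-1}R_i$, then

$$L(\Sigma,\hat\Sigma)=\sum_i(z_i\Psi_i-\log\Psi_i)-\log\det(\Sigma^{-1}S)-p.\tag{2.1}$$

**Proposition 2.1.** (monotonicity property). Every element of $\mathcal E$ satisfies $y_1\ge\varphi_1\ge\dots\ge\varphi_p\ge y_p$, $\sum\tau_i=p$ and

$$\sum_iy_i(\tau_i-1)\le\frac1n\sum_{i<j}(y_i+y_j)\,\theta(r_i-r_j).\tag{2.2}$$

Equality holds when there is no pooling.

**Proof.** Since $h$ is odd and nonnegative on $(0,\infty)$, we have $a_1+\dots+a_j\ge jn$, with equality for $j=p$. The slopes of the minorant are nondecreasing, and the extreme ones are

$$\frac1{\varphi_1}=\min_j\frac{\sum_{i\le j}a_i}{\sum_{i\le j}\ell_i}\ge\frac n{\ell_1},\qquad\frac1{\varphi_p}=\max_j\frac{\sum_{i\ge j}a_i}{\sum_{i\ge j}\ell_i}\le\frac n{\ell_p}.\tag{2.3}$$

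The partial sums of $n\tau_i$ are at most those of $a_i$, and the totals agree. Summation by parts gives

$$n\sum_i y_i(\tau_i-1)\le\sum_i y_i(a_i-n)=\sum_{i<j}(y_i-y_j)h(r_i-r_j).$$

Finally $y_i-y_j=(y_i+y_j)\tanh(r_i-r_j)$. QED.

Let $f(x)=2\mathbf K(x)/\pi=\sum_jf_jx^j$, where $f_0=1$ and $f_{j+1}=f_j(j+\frac12)^2/(j+1)^2$. The usual formula for the derivative of $\mathbf K$ turns (1.5) into $h_*=1+4xf'(x)/f(x)$. Primes on kernels denote derivatives in $r$.

**Lemma 2.1.** Let $k_*=h_*-1$. Then

(i) $2h_*'+2qh_*=k_*^2$, or equivalently $2(h_*\sinh r)'=(h_*^2+1)\sinh r$;

(ii) $1<h_*\le1+q/2=1/(1-x)$ and $-qh_*\le h_*'<0$;

(iii) $rh_*(r)\sim2/\log(1/r)$ as $r\to0$;

(iv) $-(rq)'\ge rq$, and $r(q-k_*)$ is nonincreasing.

**Proof.** Differentiation gives $2h_*'=k_*^2-16x(xf')'/f$. Hence (i) is the hypergeometric equation $(1-x)(xf')'=xf'+f/4$.

The recursion gives $4\{(j+1)f_{j+1}-jf_j\}=f_j/(j+1)$, and therefore

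$$k_*=\frac x{1-x}\cdot\frac{\sum_jf_jx^j/(j+1)}{\sum_jf_jx^j}.$$

This proves the first part of (ii), and the second part follows from (i). By Wallis' formula $jf_j\to1/\pi$. Thus $\sum f_j/(j+1)=4/\pi$ and $f(x)\sim\pi^{-1}\log\{1/(1-x)\}$ as $x\to1$, which gives (iii).

Since $q'=-q(q+2)$, we have $-(rq)'=q(r\coth r-1)+rq\ge rq$. Using (i),

$$-\{r(q-k_*)\}'=q(r\coth r-1)+k_*(1-rq)+rk_*^2/2\ge0.$$

QED.

The next lemma shows that a minimax element of $\mathcal E$ has to solve a $2\times2$ problem.

**Lemma 2.2.** Suppose $\hat\Sigma^h$ is minimax in dimension $p$. Then $h(\infty)=1$. Moreover, let $N=n+p-2$, $\bar h=\min(h,N\tanh r)$, $\Psi_1=1/(N+\bar h)$ and $\Psi_2=1/(N-\bar h)$. Then, for every $2\times2$ matrix $\Sigma$ and $S\sim W_2(\Sigma,n)$,

$$E\sum_{i=1}^2\{(z_i+N-n)\Psi_i(r)-\log\Psi_i(r)\}\le2+\log(N^2-1),\qquad r=r_1-r_2.\tag{2.4}$$

**Proof.** In dimension $p$ take $\Sigma=\operatorname{diag}(\sigma)$ with $\sigma_1\ge\dots\ge\sigma_p$. Write $S=\Sigma^{1/2}TT^t\Sigma^{1/2}$, where $T$ is the lower triangular Bartlett factor of a $W_p(I,n)$ matrix. Let $v_i$ be the unit eigenvector of $T^t\Sigma T$ belonging to $\ell_i$. Then $z_i=|Tv_i|^2$, and $\ell_i/\sigma_i$ lies between the extreme eigenvalues of $TT^t$.

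Keep $T$ fixed and let $\sigma_{j+1}/\sigma_j\to0$. If $e_m$ is a coordinate vector and $i\le j<m$, then

$$\ell_i(v_i^te_m)^2\le e_m^tT^t\Sigma Te_m=O(\sigma_{j+1}),$$

so $v_i^te_m\to0$. Hence the orthogonal matrix $(v_1,\dots,v_p)$ becomes block diagonal, with a break after index $j$.

First let this happen for every $j$. Then $z_i\to|Te_i|^2\sim\chi^2_{b_i}$ and $a_i\to a_i^0=n+(p+1-2i)h(\infty)$. If $a_p^0\le0$, the formula for $\varphi_p$ in (2.3) gives $\Psi_p\to\infty$. The loss then tends to infinity, which by Fatou's lemma contradicts minimaxity. Thus every $a_i^0$ is positive, pooling eventually stops, and $\Psi_i\to1/a_i^0$. Fatou's lemma, (1.2) and (2.1) give $\sum\rho(b_i/a_i^0)\le0$. Therefore $h(\infty)=1$.

Next keep $\sigma_1,\sigma_2$ fixed and let $\sigma_{j+1}/\sigma_j\to0$ for $j\ge2$. The eigenvalues $\ell_1,\ell_2$ tend to those of the leading $2\times2$ block of $S$. Also $a_1\to N+h(r)$, $a_2\to N-h(r)$, and $a_i\to b_i$ for $i\ge3$. Eventually only the first two eigenvalues can be pooled, and pooling them replaces $h(r)$ by $N\tanh r$. For $i\le2$, $z_i$ tends to the corresponding quantity of the $2\times2$ block plus a variable which, given that block, is $\chi^2_{p-2}$. Fatou's lemma now gives (2.4) for diagonal $\Sigma$, and equivariance gives it in general. QED.

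When $N=n$, inequality (2.4) says exactly that the $2\times2$ estimator with factors $\Psi_1,\Psi_2$ is minimax. The following theorem therefore applies to every orthogonally and scale equivariant minimax estimator of a $2\times2$ matrix. For estimators of the form (1.3), the function $h_n$ in it is Perron's $h$.

**Theorem 2.1.** For each $n$, let $N=N_n\ge n$ and let $\Psi_1,\Psi_2$ be positive measurable functions of $r$ satisfying (2.4) for all $\Sigma$. Put $h_n=N(\Psi_2-\Psi_1)/(\Psi_2+\Psi_1)$. Then, for every compact interval $A\subset(0,\infty)$,

$$\limsup_{n\to\infty}\int_Ah_n\,dr\le\int_Ah_*\,dr.$$

**Proof.** We first obtain a differential inequality and then solve it.

**(Bayes risk).** The positive definite $2\times2$ matrices of determinant one form a hyperbolic plane, with distance given by $\cosh d(X,Y)=\frac12\operatorname{tr}(Y^{-1}X)$. The point $X=S/\sqrt{\det S}$ is at distance $r$ from $I$, and the radial part of the area measure is $d\mu=\sinh r\,dr$.

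Take $\det\Sigma=1$ and write $d=d(X,\Sigma)$, $v=\sqrt{\det S}$. The Wishart distribution is proportional to $v^{n-1}e^{-v\cosh d}\,dv\,dX$. Hence $X$ has a density $g_n(X,\Sigma)$ proportional to $\cosh^{-n}d$, and $E(v\mid X)=n/\cosh d$. We have $z_1+z_2=2v\cosh d$ and $z_1-z_2=2v\,\partial_r\cosh d$, the eigenvectors being held fixed. It follows that

$$E(z_1\mid X)=n-\partial_r\log g_n,\qquad E(z_2\mid X)=n+\partial_r\log g_n.$$

Let $\psi\ge0$ be continuously differentiable with compact support in $(0,\infty)$, and let $\eta>0$. Give $\Sigma$ the radial prior density $\lambda=\psi+\eta e^{-2r}$, which has finite mass. The function $h_\lambda=-\lambda'/\lambda$ is bounded in absolute value by some $\Lambda$. Let $m=m_n(r)$ be the marginal density of $X$ and put $h_m=-m'/m$. The posterior means of $z_1$ and $z_2$ are $n+h_m$ and $n-h_m$. Averaging (2.4) over the prior gives

$$\int\{\rho((N+h_m)\Psi_1)+\rho((N-h_m)\Psi_2)\}\,m\,d\mu\le\int\log\frac{N^2-1}{N^2-h_m^2}\;m\,d\mu.\tag{2.5}$$

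Since $g_n$ is symmetric, $m(r)=E\lambda(\tilde r)$. Here $\tilde r$ is the third side of a hyperbolic triangle whose sides $r$ and $D$ enclose a uniform angle, and $P(D>t)=\cosh^{1-n}t$. The triangle inequality gives $|\tilde r-r|\le D$ and $|\partial\tilde r/\partial r|\le1$. By the law of cosines, $\partial\tilde r/\partial r\to1$ as $D\to0$. Consequently $|h_m|\le\Lambda$ and $m\ge\lambda Ee^{-\Lambda D}=(1-o(1))\lambda$. Moreover $m\to\lambda$ and $h_m\to h_\lambda$ pointwise. As $m$ and $\lambda$ have the same mass, $m\to\lambda$ in $L^1(\mu)$.

For positive $s,t$ and $w=(t-s)/(t+s)$,

$$\rho(s)+\rho(t)=2\rho((s+t)/2)-\log(1-w^2)\ge w^2.$$

In (2.5) we have $w=N(h_n-h_m)/(N^2-h_nh_m)$. Since $|h_n|<N$, this gives $|w|\ge|h_n-h_m|/(N+\Lambda)$. Multiplying (2.5) by $N^2$ we obtain

$$\limsup_n\int(h_n-h_m)^2\lambda\,d\mu\le\int(h_\lambda^2-1)\lambda\,d\mu.\tag{2.6}$$

The case $\psi=0$ shows that $(h_n)$ is bounded in $L^2(e^{-2r}d\mu)$. It is enough to prove that every weak limit $h$ of a subsequence satisfies $h\le h_*$ almost everywhere. By weak lower semicontinuity, (2.6) gives $\int\{(h^2+1)\lambda+2h\lambda'\}d\mu\le0$. Letting $\eta\to0$,

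$$\int\{(h^2+1)\psi+2h\psi'\}\,d\mu\le0.\tag{2.7}$$

**(Solution of the inequality).** By Lemma 2.1(i), $h_*$ satisfies (2.7) with equality. Subtract this equality from (2.7) and write $\psi=e^{-r}f(x)^2\zeta$. The logarithmic derivative of $e^{-r}f(x)^2$ is $-h_*$, so we get

$$\int\{(h-h_*)^2\zeta+2(h-h_*)\zeta'\}\,\omega\,dr\le0,\qquad\omega=\tfrac12(1-x)f(x)^2,$$

for every test function $\zeta\ge0$. The function $\omega$ is bounded, say by $M$. Thus $W=(h-h_*)\omega$ satisfies $2W'\ge W^2/M$ in the sense of distributions. In particular $W$ agrees almost everywhere with a finite nondecreasing function on $(0,\infty)$. Suppose this function were positive at some point. Beyond that point $1/W$ would be positive and nonincreasing, with derivative at most $-1/(2M)$ almost everywhere, which is impossible. Hence $h\le h_*$. QED.

**Corollary 2.1.** If $\hat\Sigma^{h_n}$ is minimax in dimension $p_n$, $2\le p_n\le n$, then for every compact interval $A\subset(0,\infty)$,

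$$\limsup_{n\to\infty}\int_A\min(h_n,n\tanh r)\,dr\le\int_Ah_*\,dr.$$

By Lemma 2.1(ii), a minimax kernel can asymptotically cover at most half of the distance from 1 to Stein's kernel.

## 3. Properties of the kernels $h_{\varepsilon,\beta}$.

For $0<\varepsilon\le\frac12$ and $\beta\ge4$, define

$$h_{\varepsilon,\beta}(r)=\min\{\beta(1-x),\ \varepsilon+(1-\varepsilon)h_*(r)\},\qquad r>0.\tag{3.1}$$

In this section $h=h_{\varepsilon,\beta}$. The first entry of the minimum increases from 0 to $\beta$, and the second decreases from $\infty$ to 1. They cross at a single point $r_0$, where $h$ takes its maximum $H>1$. At that point $H=\beta(1-x)$ and $H\le1/(1-x)$. Therefore

$$H^2\le\beta,\qquad x\ge\tfrac12\ \text{ on }(0,r_0],\qquad h'=qh=2\beta x\ge\beta\ \text{ on }(0,r_0).\tag{3.2}$$

**Theorem 3.1.** (monotonicity property). If $n\ge\beta p$, the numbers $\ell_i/a_i$ are positive and ordered for all $\ell$. Hence $\Psi_i=1/a_i$.

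**Proof.** Put $\gamma=n/p$. We have $|h|<\beta\le\gamma$. Also $h'=2(\beta-|h|)$ for $|r|<r_0$, and $h'<0$ for $|r|>r_0$. Hence $h'\le2(\gamma+h)$, and $e^{-2r}\{\gamma+h(r)\}$ is positive and nonincreasing on $\mathbb R$. The same is then true of $e^{-2r}\sum_{j=1}^p\{\gamma+h(r-r_j)\}$, whose value at $r_i$ is $a_i/\ell_i$. QED.

For the minimax property we use the unbiased estimator of the risk in the following form.

**Lemma 3.1.** (Stein 1977; cf. Sheena 1995). Suppose the $\Psi_i$ in (1.1) are Lipschitz in $(r_1,\dots,r_p)$ and lie between two positive constants. Then $\mathcal R^*-\mathcal R(\Sigma,\hat\Sigma)=E\alpha$, where

$$\alpha=\sum_{i<j}q(r_i-r_j)(\Psi_j-\Psi_i)-\sum_i\frac{\partial\Psi_i}{\partial r_i}-\sum_i\rho(b_i\Psi_i).$$

**Proof.** The density of $\ell$ is proportional to $\prod_i\ell_i^{(n-p-1)/2}\prod_{i<j}(\ell_i-\ell_j)\,G(\ell)$, where $G$ is the average of $\exp(-\frac12\operatorname{tr}\Sigma^{-1}S)$ over $R$. Also $E(z_i\mid\ell)=-2\ell_i\,\partial\log G/\partial\ell_i$. Integrate by parts in $\ell_i$. The boundary terms vanish at ties, at zero and at infinity, and we get

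$$Ez_i\Psi_i=E\Big[\Big\{n+\sum_{j\ne i}\coth(r_i-r_j)\Big\}\Psi_i+\frac{\partial\Psi_i}{\partial r_i}\Big].$$

The expression in braces equals $b_i+\sum_{j>i}q(r_i-r_j)-\sum_{j<i}q(r_j-r_i)$. Now use (1.2) and (2.1). QED.

For $r>0$ let $k=h-1$, $g=q-k$ and $\chi=rg$.

**Lemma 3.2.** We have $|k|\le\min(H,\,q/2,\,2Hx)$ and $|h'|\le Hq$. The function $\chi$ is nonincreasing, and $-\chi'\ge\varepsilon rq$ for $r>r_0/2$. Derivatives are taken at $r\ne r_0$.

**Proof.** From $1-x\le h\le\min(H,1+q/2)$ we get $|k|\le\min(H,q/2)$. If $x\ge\frac12$ then $H\le2Hx$, and if $x<\frac12$ then $q/2\le2x$. The bound on $h'$ follows from (3.2) and Lemma 2.1(ii).

For $r>r_0$ we have $\chi=\varepsilon rq+(1-\varepsilon)r(q-k_*)$, and Lemma 2.1(iv) gives $-\chi'\ge\varepsilon rq$. For $r<r_0$ we have $-\chi'=h+rh'-(r\coth r)'$. Here $rh'\ge4r$, while

$$(r\coth r)'=\sinh^{-2}r\int_0^r2\sinh^2t\,dt\le2r.$$

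Hence $-\chi'\ge h\ge0$. On $(r_0/2,r_0)$, concavity gives $h\ge H/2\ge\varepsilon\ge\varepsilon rq$. QED.

**Theorem 3.2.** Let $0<\varepsilon\le\frac12$, $\beta\ge4$ and $p\ge2$. If $n\ge180\beta p/\varepsilon$, then the estimator with kernel $h_{\varepsilon,\beta}$ is minimax.

**Proof.** By Taylor's formula, $\rho(b_i/a_i)=(a_i-b_i)^2/(2\xi_i^2)$ for some $\xi_i$ between $a_i$ and $b_i$. Theorem 3.1 and Lemma 3.1 give

$$\alpha=\sum_{i<j}q(r_i-r_j)\frac{a_i-a_j}{a_ia_j}+\sum_{i\ne j}\frac{h'(r_i-r_j)}{a_i^2}-\sum_i\frac{(a_i-b_i)^2}{2\xi_i^2}.$$

Call the numbers $n^2/(a_ia_j)$, $n^2/a_i^2$ and $n^2/\xi_i^2$ weights. Each of $a_i/n$, $b_i/n$, $\xi_i/n$ differs from 1 by at most $pH/n$. By (3.2) this is at most $\varepsilon/(180H)$. Hence

$$\text{every weight differs from 1 by at most }\ \varepsilon/(60H)\le1/120.\tag{3.3}$$

In the numerators substitute

$$a_i-a_j=2h(r_i-r_j)+\sum_{m\ne i,j}\{h(r_i-r_m)-h(r_j-r_m)\},$$

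$$a_i-b_i=\sum_{j>i}k(r_i-r_j)-\sum_{j<i}k(r_j-r_i),$$

and expand the squares. Then $n^2\alpha$ becomes a weighted sum of terms, each belonging to a pair or a triple of indices. We show that, almost everywhere, every pair and every triple makes a nonnegative contribution.

**(Pairs).** A pair with gap $r$ contributes the terms $2qh$, $2h'$ and $-k^2$. Each is multiplied by a weight or by an average of two weights.

If $r<r_0$, the first two terms are each at least $2\beta$, and $k^2\le\beta$. The contribution is positive by (3.3).

If $r>r_0$, Lemma 2.1(i) gives

$$2qh+2h'-k^2=2\varepsilon q+\varepsilon(1-\varepsilon)k_*^2\ge2\varepsilon q.$$

By Lemma 3.2 the absolute values of the three terms add up to at most $5Hq$. The weights therefore change the sum by at most $\varepsilon q/12$.

**(Triples).** Let $s$ and $t$ be the two consecutive gaps of the triple and let $u=s+t$. Writing arguments as subscripts, the terms are

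$$X_1=q_s(h_u-h_t),\qquad X_2=q_t(h_u-h_s),\qquad X_3=q_u(h_s+h_t),$$

$$X_4=-k_sk_u,\qquad X_5=-k_tk_u,\qquad X_6=k_sk_t.$$

By symmetry we may assume $s\le t$.

Suppose $u\le r_0$. Then $X_1=X_2=2\beta x_u\ge\beta$ and $X_3\ge q_uh_u\ge\beta$. Each of $X_4,X_5,X_6$ is at most $\beta$ in absolute value. At most two of them are negative, because their product is a square. The contribution is positive by (3.3).

Suppose $u>r_0$, so that $t\ge u/2>r_0/2$. The addition formula $q_sq_t-q_u(q_s+q_t)=2q_u$ gives

$$\sum_{\nu=1}^6X_\nu=g_sg_t-g_u(g_s+g_t)=\frac{g_s(\chi_t-\chi_u)+g_t(\chi_s-\chi_u)}u.\tag{3.4}$$

On $[t,u]$ we have $(1-x_u)/2\le1-x\le1-x_u$. Also $\int_t^u2x\,dr=x_t-x_u=(1-x_u)q_u/q_s$. It follows that

$$q_u\le q_s\int_t^uq\,dr\le2q_u,\qquad x_sq_t\le2q_u.\tag{3.5}$$

By Lemma 3.2, $g\ge q/2$ and both summands on the right of (3.4) are nonnegative. Keeping only the first,

$$\sum_\nu X_\nu\ge\frac{q_s}{2u}\int_t^u\varepsilon rq\,dr\ge\frac{\varepsilon q_u}4.$$

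On the other hand, Lemma 3.2 and (3.5) give

$$|X_1|\le2Hq_u,\qquad|X_2|\le4Hx_sq_t\le8Hq_u,\qquad|X_3|\le2Hq_u,$$

$$|X_4|+|X_5|\le Hq_u,\qquad|X_6|\le Hx_sq_t\le2Hq_u.$$

Thus $\sum|X_\nu|\le15Hq_u$, and by (3.3) the weights change the sum by at most $\varepsilon q_u/4$. Hence $\alpha\ge0$. QED.

**Corollary 3.1.** If $p_n/n\to0$, then for all large $n$ there are minimax elements of $\mathcal E$, requiring no pooling, whose kernels tend to $h_*$ uniformly on compact subsets of $(0,\infty)$. Thus $h_*$ cannot be lowered in Theorem 2.1 or in Corollary 2.1.

**Proof.** Take $\varepsilon=(p_n/n)^{1/3}$ and $\beta=1/\varepsilon$. QED.

## 4. Properties of $\mathcal E$ in high dimension.

We now let $p/n\to c\in(0,1)$. A sequence of kernels $h_n$ is called *regular* if the total variation of $\theta_n=h_n\tanh r$ on $(0,\infty)$ is bounded in $n$. This holds, for example, whenever $\theta_n$ is monotone with values in $[0,1]$, however steep it may be.

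We use three facts about Wishart matrices.

(a) Suppose $I\le\Sigma_n\le\kappa I$ and the spectral distribution of $\Sigma_n$ converges weakly. Then the empirical distribution of $y_1,\dots,y_p$ converges weakly, in probability, to a nonrandom law $F$ without atoms (Silverstein 1995, Silverstein and Choi 1995).

(b) For $\Sigma_n=I$ the limit $F_c$ has density $\sqrt{(y_+-y)(y-y_-)}/(2\pi cy)$ on $[y_-,y_+]$, where $y_\pm=(1\pm\sqrt c)^2$ (Marchenko and Pastur 1967).

(c) For $\Sigma_n=I$ and $t>0$, each of the events $\sqrt{\ell_1}>\sqrt n+\sqrt p+t$ and $\sqrt{\ell_p}<\sqrt n-\sqrt p-t$ has probability at most $e^{-t^2/2}$ (Davidson and Szarek 2001).

By (c), the law $F$ in (a) is supported in $[y_-,\kappa y_+]$, and all moments of $y_1$ are bounded. Put $\theta_*=h_*\tanh r$ and

$$M_n=\frac1{p^2}\sum_{i<j}(y_i+y_j)\theta_n(r_i-r_j),\qquad J(\theta,F)=\iint\frac{y+y'}2\,\theta\Big(\frac12\Big|\log\frac y{y'}\Big|\Big)\,dF(y)\,dF(y').$$

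**Lemma 4.1.** In the setting of (a), suppose $(h_n)$ is regular and $\hat\Sigma^{h_n}$ is minimax. Then $\limsup EM_n\le J(\theta_*,F)$.

**Proof.** Since $\theta_n(\infty)=1$ by Lemma 2.2, the $\theta_n$ are uniformly bounded. Apply Helly's theorem to their monotone parts. Any subsequence then has a further subsequence converging pointwise to some $\theta$. For $r$ outside a countable set, $\theta$ is continuous at $r$ and $\theta_n(s_n)\to\theta(r)$ whenever $s_n\to r$.

Corollary 2.1 and dominated convergence give $\theta\le\theta_*$ almost everywhere, and hence at every continuity point. As $F$ has no atoms, the exceptional gaps have $F\otimes F$ measure zero. Therefore $M_n\to J(\theta,F)\le J(\theta_*,F)$ in probability. Since $M_n=O(y_1)$, the expectations converge too. QED.

By (2.1), the best choice of $\varphi$ for known $\Sigma$ is $\varphi_i^o=1/(R_i^t\Sigma^{-1}R_i)$. The corresponding matrix $\hat\Sigma^o$ is the oracle, and

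$$\Delta_n=L(\Sigma,\hat\Sigma)-L(\Sigma,\hat\Sigma^o)=\sum_i\rho(\varphi_i/\varphi_i^o).$$

**Theorem 4.1.** For every $c\in(0,1)$ and $\kappa\ge1$ there is $\delta(c,\kappa)>0$ with the following property. Suppose $p/n\to c$, $(h_n)$ is regular and $\hat\Sigma^{h_n}$ is minimax. Then, for every sequence $\Sigma_n$ with condition numbers at most $\kappa$,

$$\liminf_np^{-1}E\Delta_n\ge\delta(c,\kappa).$$

**Proof.** By scaling and passing to a subsequence we may assume the setting of (a). Let

$$Z=\frac1p\sum_iy_i^2\Big(\frac1{\varphi_i^o}-\frac1{\varphi_i}\Big).$$

The second moments of the Wishart distribution give

$$E\sum_i y_i^2/\varphi_i^o=n^{-2}E\operatorname{tr}(S^2\Sigma_n^{-1})=\{1+(p+1)/n\}\operatorname{tr}\Sigma_n.$$

By (2.2), $\sum y_i^2/\varphi_i\le\sum y_i+p^2M_n/n$. Hence $EZ\ge(p/n)(p^{-1}\operatorname{tr}\Sigma_n-EM_n)$, and here $p^{-1}\operatorname{tr}\Sigma_n\to\int y\,dF=J(1,F)$. Lemma 2.1(ii) gives $1-\theta_*\ge x/(1+x)$. Therefore, by Lemma 4.1,

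$$\liminf EZ\ge c\,J(1-\theta_*,F)\ge\frac c2\iint\min(y,y')\,dF\,dF\ge\frac{c\,y_-}2.$$

Let $B$ be the event $y_-/2\le y_p\le y_1\le5\kappa$. On $B$, Proposition 2.1 shows that all $y_i,\varphi_i,\varphi_i^o$ lie in a compact subset of $(0,\infty)$ depending only on $c$ and $\kappa$. The Cauchy–Schwarz inequality then gives $Z\le C(c,\kappa)(\Delta_n/p)^{1/2}$. Outside $B$ we have $Z\le y_1^2$, and $E(y_1^2;B^c)\to0$ by (c). Thus $EZ\le C(c,\kappa)(E\Delta_n/p)^{1/2}+o(1)$. QED.

We return finally to Perron's aim of a small risk at the identity. Define

$$s(c)=\sup\ \limsup_n\ \{1-\mathcal R(I,\hat\Sigma^{h_n})/\mathcal R^*\}.$$

The supremum is over dimensions with $p/n\to c$ and regular sequences for which $\hat\Sigma^{h_n}$ is minimax for all large $n$.

**Theorem 4.2.** As $c\to0$, $s(c)\sim8/\log(1/c)$.

**Proof.** Take $c<0.01$, and let $C$ denote absolute constants. Since $\mathcal R(I,S/n)=\sum(\log n-E\log\chi^2_{n-i+1})$, expression (1.2) gives

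$$\frac{\mathcal R(I,S/n)}p\to-\int_0^1\log(1-ct)\,dt=\frac c2+O(c^2),$$

$$\frac{\mathcal R(I,S/n)-\mathcal R^*}p\to-\int_0^1\log(1+c-2ct)\,dt=O(c^2).$$

Put $V_n=\{L(I,S/n)-L(I,\hat\Sigma^{h_n})\}/p$. It is enough to show that the supremum of $\limsup EV_n$ is asymptotic to $4c/\log(1/c)$. Since $\sum\tau_i=p$,

$$V_n=\frac1p\sum_i\Big\{y_i(\tau_i-1)-\frac{y_i(\tau_i-1)^2}{\tau_i}+\rho(\tau_i)\Big\}.\tag{4.1}$$

Let $y,y'$ be independent with law $F_c$ and let $r=\frac12|\log(y/y')|$. By (b), $r<3\sqrt c$, and the conditional density of $r$ given $y$ is at most $C/\sqrt c$. Lemma 2.1(iii) then gives

$$\theta_*(r)\log(1/c)\to4\quad\text{boundedly in probability as }c\to0.\tag{4.2}$$

**(Upper bound).** With probability tending to one, all $y_i$ lie in $[\frac45,\frac54]$. On this event Proposition 2.1 gives $\max(1,\tau_i)\le\frac{25}{16}\le2y_i$. Hence

$$\rho(\tau_i)\le\frac{(\tau_i-1)^2}{2\min(1,\tau_i)}\le\frac{y_i(\tau_i-1)^2}{\tau_i},$$

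and (2.2) and (4.1) give $V_n\le(p/n)M_n$. Off this event we use $V_n\le L(I,S/n)/p$, which is bounded in $L^2$ by the Bartlett decomposition. Lemma 4.1 and (4.2) give

$$\limsup EV_n\le c\,J(\theta_*,F_c)\sim4c/\log(1/c).$$

**(Lower bound).** Fix $\varepsilon\in(0,\frac12]$ and take $c$ so small that $\beta=\varepsilon/(200c)\ge4$. The constant sequence $h=h_{\varepsilon,\beta}$ is regular. By Theorems 3.1 and 3.2 its estimator is minimax for large $n$ and involves no pooling. Also $\frac12\le\tau_i\le2$, so the $V_n$ are uniformly integrable. Equality in (2.2), together with (4.1), gives

$$V_n\ge(p/n)M_n-2y_1\max_i(\tau_i-1)^2.$$

The first term tends to $cJ(\theta,F_c)$, where

$$\theta=\min\{\beta(1-x)\tanh r,\ \varepsilon\tanh r+(1-\varepsilon)\theta_*\}.$$

The first entry is of order $\varepsilon r^2/c$. Multiplied by $\log(1/c)$, it tends to infinity in probability as $c\to0$. By (4.2), $J(\theta,F_c)\sim4(1-\varepsilon)/\log(1/c)$.

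For the second term, recall that $\tau_i-1=n^{-1}\sum_jh(r_i-r_j)$, with $h$ bounded and Lipschitz. Facts (b) and (c) give

$$\max_i|\tau_i-1|\le C\sqrt c\int_0^{3\sqrt c}h\,dr+o_P(1).$$

Put $\vartheta=1/\log(1/c)$. On $(0,3\sqrt c)$ we have both $h\le r/c$ and $h\le h_*\le C\vartheta/r$. Hence $h\le Cc^{-1/4}\vartheta^{3/4}r^{-1/2}$, and the integral is at most $C\vartheta^{3/4}$. Therefore

$$\liminf EV_n\ge cJ(\theta,F_c)-Cc\,\vartheta^{3/2}\sim4(1-\varepsilon)c/\log(1/c).$$

As $\varepsilon$ is arbitrary, the theorem follows. QED.

Two comparisons place this result. If $h\le1$, as in Perron's range and for the Dey–Srinivasan kernel, then $\theta\le\tanh r$. The proof of the upper bound shows that the fraction saved is then only $O(\sqrt c)$.

If minimaxity is dropped, the obstruction at the identity disappears. On $[y_-,y_+]$ the Marchenko–Pastur law satisfies

$$1+c\ \mathrm{p.v.}\!\int\frac{y+y'}{y-y'}\,dF_c(y')=y,$$

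and its density is Hölder continuous. Hence the regular sequence $\theta_n=\min(1,r/\delta_n)$, with $\delta_n\to0$ slowly enough, gives $\max_i|\varphi_i-1|\to0$ in probability when $\Sigma=I$. Its loss there is $o_P(p)$.

We have not determined $s(c)$ for a fixed value of $c$, and the constant 180 in Theorem 3.2 has not been optimized.

## References

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* 42, 855–903.

Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces* I, 317–366.

Dey, D. K. and Srinivasan, C. (1985). Estimation of a covariance matrix under Stein's loss. *Ann. Statist.* 13, 1581–1591.

James, W. and Stein, C. (1961). Estimation with quadratic loss. *Proc. Fourth Berkeley Symp. Math. Statist. Probab.* 1, 361–379.

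Ledoit, O. and Wolf, M. (2018). Optimal estimation of a large-dimensional covariance matrix under Stein's loss. *Bernoulli* 24, 3791–3832.

Ledoit, O. and Wolf, M. (2022). Quadratic shrinkage for large covariance matrices. *Bernoulli* 28, 1519–1547.

Lin, S. P. and Perlman, M. D. (1985). A Monte Carlo comparison of four estimators of a covariance matrix. *Multivariate Analysis VI*, 411–429.

Marchenko, V. A. and Pastur, L. A. (1967). Distribution of eigenvalues for some sets of random matrices. *Math. USSR-Sb.* 1, 457–483.

Perron, F. (1990). Monotonic minimax estimators of a $2\times2$ covariance matrix. Technical Report 90-15, Department of Statistics, Purdue University.

Perron, F. (1992). Minimax estimators of a covariance matrix. *J. Multivariate Anal.* 43, 16–28.

Sheena, Y. (1995). Unbiased estimator of risk for an orthogonally invariant estimator of a covariance matrix. *J. Japan Statist. Soc.* 25, 35–48.

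Sheena, Y. (2002). On minimaxity of some orthogonally invariant estimators of bivariate normal dispersion matrix. *J. Japan Statist. Soc.* 32, 193–207.

Sheena, Y. and Takemura, A. (2008). Asymptotic distribution of Wishart matrix for block-wise dispersion of population eigenvalues. *J. Multivariate Anal.* 99, 751–775.

Silverstein, J. W. (1995). Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *J. Multivariate Anal.* 55, 331–339.

Silverstein, J. W. and Choi, S. I. (1995). Analysis of the limiting spectral distribution of large dimensional random matrices. *J. Multivariate Anal.* 54, 295–309.

Stein, C. (1977). Lectures on the theory of estimation of many parameters. English translation in *J. Soviet Math.* 34 (1986), 1373–1403.

Sutherland, B. (1971). Exact results for a quantum many-body problem in one dimension. *Phys. Rev. A* 4, 2019–2021.

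Takemura, A. and Sheena, Y. (2005). Distribution of eigenvalues and eigenvectors of Wishart matrix when the population eigenvalues are infinitely dispersed and its application to minimax estimation of covariance matrix. *J. Multivariate Anal.* 94, 271–299.
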